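# THE CONNECTIVITY COST OF SHARED COORDINATES BY ROW REDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A world model applies all of its actions to one state, so updates that are sparse in different bases must be written in a common one. For $k$ generic symmetric updates on $m$ state units, Anonymous (2027) showed that this raises the least number of nonzero blocks from $km$ to exactly $(k-1)m^2+m$. Their proof applies Sard's theorem to one orbit map for each support pattern, after correcting the rank of its differential for rotations inside blocks. This note proves the same equalities, for all parameters, by row reduction and one inequality. A basis with too many zero blocks would let us rebuild the family by arithmetic from fewer numbers than it has entries, and this is impossible for almost every family. The argument also gives an explicit sufficient condition for genericity. A separate short argument recovers the finite-budget theorem.

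## 1 INTRODUCTION

World models predict by repeatedly updating an internal state (Ha & Schmidhuber, 2018). When that state is split into units, the cost of a linear update can be measured by the number of pairs of units it connects. The number depends on the basis, and a good basis for one action may be a poor one for the next.

Joint diagonalization and joint block diagonalization look for a basis that suits several matrices (Cardoso & Souloumiac, 1996; Maehara & Murota, 2011). Anonymous (2027), called the source paper below, determined the best possible outcome for generic symmetric matrices. Its main theorem says that no basis does better than diagonalizing one matrix and leaving the others dense.

This note proves that theorem by counting the numbers needed to write a family down. With units of size $r$, row reduction records an orthogonal splitting of the state space in $m(m-1)r^2/2$ numbers. Each zero block saves at least $r^2/2$ numbers. A generic family allows no net saving, so it has at most $m(m-1)$ zero blocks.

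The note contributes the following.

- A proof of the exact counts that uses no derivatives, manifolds or enumeration of supports (Appendix A).
- An explicit hypothesis under which the counts hold: algebraic independence of the entries.
- A shorter proof of the finite-budget theorem, with one net in place of two (Appendix B).

## 2 BACKGROUND & MOTIVATION

Limits on the zeros that a change of basis can create are usually proved geometrically. An & Đoković (2008a, Lemma 4.1) bound the codimension of a subspace meeting every orbit of a compact group, using a vector bundle over the quotient by its stabilizer. They apply the bound to zero patterns under unitary similarity (2008b, Proposition 2.4). The source paper makes a count of the same kind for block patterns, through a rank bound and Sard's theorem. To my knowledge, it gives the only earlier proof of its main theorem.

Algebraic complexity theory counts parameters differently. One fixes an input with algebraically independent coefficients and observes that fewer numbers cannot generate them. This transcendence-degree method goes back to work of Motzkin and Belaga on polynomial evaluation; see Bürgisser et al. (1997, Chapter 5). A related count proves that generic matrices are rigid (Valiant, 1977; Kumar et al., 2009).

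I borrow that method, together with the classical echelon coordinates on Grassmannians and flag manifolds. Neither ingredient is new, and both are proved below. The contribution is the observation that they give the exact block count directly, once the basis inside each unit is no longer required to be orthonormal.

## 3 SETUP

Fix positive integers $k,m,r$ and put $d=mr$. A family is a tuple $\mathcal A=(A_1,\dots,A_k)$ of real symmetric $d\times d$ matrices. It is determined by its

$$N=kd(d+1)/2$$

*upper entries*, those on or above the diagonals. Cut each matrix into $m^2$ blocks of size $r\times r$, and let $\mathrm{bnnz}_r$ count the nonzero blocks. The two costs are

$$C_{\rm sep}(\mathcal A)=\sum_{a=1}^k\min_{Q\in O(d)}\mathrm{bnnz}_r(Q^\top A_aQ),\qquad C_{\rm sh}(\mathcal A)=\min_{Q\in O(d)}\sum_{a=1}^k\mathrm{bnnz}_r(Q^\top A_aQ).$$

A property is *generic* if it fails only on a Lebesgue null set. Real numbers are *algebraically independent* if they satisfy no nonzero polynomial equation with rational coefficients. A collection of numbers or matrices is *generated by $n$ numbers* if all its entries lie in one field $\mathbb Q(t_1,\dots,t_n)$ with $t_i\in\mathbb R$. This means that they can be obtained from the $t_i$ and the rationals by the four arithmetic operations.

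For approximation, write $\mathcal A^Q=(Q^\top A_aQ)_a$ and $\|\mathcal A\|^2=\sum_a\|A_a\|_F^2$. For $\mathcal A\ne0$ define

$$\mathcal E_B(\mathcal A)=\inf\frac{\|\mathcal A^Q-\widetilde{\mathcal A}\|^2}{\|\mathcal A\|^2}.$$

The infimum runs over $Q\in O(d)$ and symmetric families $\widetilde{\mathcal A}$ with at most $B$ nonzero blocks in total.

## 4 OBSTRUCTION

The exact count comes first and its approximate version second. Complete proofs are in the appendices.

### 4.1 EXACT COUNTS

**Theorem 1 (Cost of a shared basis).** *Let $k,m,r\ge1$. If the upper entries of $\mathcal A$ are algebraically independent, then*

$$C_{\rm sep}(\mathcal A)=km,\qquad C_{\rm sh}(\mathcal A)=(k-1)m^2+m. \tag{1}$$

*In particular, (1) holds generically. For fixed $k\ge2$ and $r$, the generic costs are therefore $\Theta(km)$ and $\Theta(km^2)$.*

*Proof sketch.* Suppose a shared basis produces $z$ zero blocks. Changing the basis within each unit keeps those blocks zero, and row reduction gives such a basis generated by $m(m-1)r^2/2$ numbers. At most $N-zr^2/2$ upper entries are nonzero in it. The two lists together generate $\mathcal A$, which needs $N$ numbers. Hence $z\le m(m-1)$, and an eigenbasis of $A_1$ attains this. See Appendix A. □

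This contains Theorem 1 of the source paper. It also supplies explicit examples. The Lindemann–Weierstrass theorem states that exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent. So (1) holds when the upper entries are $e^{\sqrt p}$ for $N$ distinct primes $p$.

**Nonsymmetric updates.** Without symmetry, a zero block saves $r^2$ numbers, so at most $m(m-1)/2$ blocks vanish. Appendix A.4 deduces Eq. (10) of the source paper from this.

### 4.2 FINITE BUDGETS

Let $\mathcal A$ now be a standard Gaussian vector in the Euclidean space of symmetric families.

**Theorem 2 (Error under a budget).** *Let $k\ge2$, $\rho\ge0$, $B=\lfloor\rho km^2\rfloor$ and $\delta=1-1/k-\rho$. If $\delta>0$, then for all $m,r\ge1$,*

$$\Pr\big[\mathcal E_B(\mathcal A)\ge72^{-4/\delta}\big]\ge1-e^{-m^2}.$$

*If $\delta<0$ and $m\ge1/(k|\delta|)$, then $\mathcal E_B$ vanishes on every nonzero symmetric family.*

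*Proof sketch.* Round the basis to a net of $O(d)$. In each fixed basis the coordinates of the family are independent Gaussians, and a good approximation forces at least $(1-\rho)kd^2/2$ of them to be jointly small. A union bound applies because this number exceeds $d(d-1)/2$. See Appendix B. □

This contains Theorem 2 of the source paper. The constant is not optimized.

## 5 COMPARISON

Both proofs of Theorem 1 count parameters, and both charge $m(m-1)r^2/2$ for the basis. They differ in what is needed to justify the count.

| Step | Source paper | This note |
|---|---|---|
| Cost of the basis | Dimension of $O(d)$, then a rank correction for $O(r)^m$ | Row reduction |
| Saving from zeros | Dimension formula with two types of block | At least half of the zero entries are upper entries |
| From the count to genericity | Sard's theorem for each support | Counting monomials, once |
| Separate cost | An additional full-rank argument | The case $k=1$ |

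One could streamline the geometric proof by passing to $O(d)/O(r)^m$, in the manner of An & Đoković. Only the easy case of Sard's theorem would then be needed, but one would have to use the quotient manifold and a bundle over it. The proof here works with one family and one basis, and constructs no space of bases.

## 6 CONCLUSION

The generic cost of a shared basis follows from one comparison: the zero blocks cannot save more numbers than it takes to record the basis. That comparison gives the shared count, the separate count and their nonsymmetric versions.

## AI USE STATEMENT

This note was written by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

No result of the source paper is assumed. The proof of Theorem 1 is contained in Appendices A.1–A.3. Beyond Gaussian elimination, it uses the spectral theorem and the fact that a nonzero real polynomial vanishes only on a null set. The source proof uses both facts as well.

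## A PROOF OF THE EXACT COUNTS

### A.1 GENERATING A GENERIC POINT

**Lemma 1 (No shorter description).** *Almost every $x\in\mathbb R^N$ has algebraically independent coordinates. If such an $x$ is generated by $n$ numbers, then $n\ge N$.*

*Proof.* There are countably many nonzero rational polynomials, and each vanishes only on a null set. This gives the first claim.

The second is the basic property of transcendence degree, and can be seen directly. Write $x_i=f_i(t)/f_0(t)$, where $t\in\mathbb R^n$, $f_0(t)\ne0$, and the $f_i$ are rational polynomials of degree at most $\ell$. For a positive integer $L$, consider the $L^N$ numbers

$$f_0(t)^{NL}\,x_1^{\alpha_1}\cdots x_N^{\alpha_N},\qquad 0\le\alpha_i<L.$$

They are linearly independent over $\mathbb Q$, because the $x_i$ are algebraically independent. Each is a rational polynomial in $t$ of degree at most $\ell NL$. Hence $L^N\le(\ell NL+1)^n$ for every $L$, which forces $n\ge N$. □

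### A.2 GENERATING AN ORTHOGONAL SPLITTING

**Lemma 2 (Row-reduced bases).** *Let $U_1,\dots,U_m$ be mutually orthogonal $r$-dimensional subspaces of $\mathbb R^{mr}$. They have bases, not necessarily orthonormal, that are jointly generated by $m(m-1)r^2/2$ numbers.*

*Proof.* Suppose bases of $U_1,\dots,U_{i-1}$ have been chosen with entries in a field $F\subseteq\mathbb R$, starting from $F=\mathbb Q$ when $i=1$. The vectors orthogonal to these subspaces form a space of dimension $w=(m-i+1)r$. It is the solution space of a linear system with coefficients in $F$, so elimination gives it a basis with entries in $F$. Let these basis vectors be the rows of $W$.

This space contains $U_i$, so $U_i$ is the row space of $CW$ for a real $r\times w$ matrix $C$ of rank $r$. Row operations on $C$ do not change that row space, so we may assume that $r$ columns of $C$ form the identity. Adjoin the other $r(w-r)=(m-i)r^2$ entries of $C$ to $F$. The rows of $CW$ are then a basis of $U_i$ with entries in the enlarged field.

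In total we adjoin $\sum_{i=1}^m(m-i)r^2=m(m-1)r^2/2$ numbers. □

### A.3 THE COUNT

*Full proof of Theorem 1.* Let $\mathcal A$ have algebraically independent upper entries, a generic condition by Lemma 1. Take any $Q=[Q_1|\cdots|Q_m]\in O(d)$, where each $Q_i$ has $r$ columns. Let $z$ be the total number of zero blocks in the matrices $Q^\top A_aQ$.

Apply Lemma 2 to the column spaces of the $Q_i$, and use the resulting bases as the columns of an invertible matrix $P=[P_1|\cdots|P_m]$. Then $P_i=Q_iT_i$ for some $r\times r$ matrices $T_i$. Block $(i,j)$ of $M_a=P^\top A_aP$ is

$$T_i^\top(Q_i^\top A_aQ_j)\,T_j,$$

so every zero block stays zero. The matrices $M_a$ therefore have at least $zr^2$ zero entries in total. They are symmetric, so at least half of their zero entries are upper entries.

Since $A_a=(P^{-1})^\top M_aP^{-1}$, the family $\mathcal A$ is generated by the numbers that generate $P$ together with the nonzero upper entries of the $M_a$. Lemma 1 gives

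$$N\ \le\ \frac{m(m-1)r^2}{2}+\Big(N-\frac{zr^2}{2}\Big),\qquad\text{that is,}\qquad z\le m(m-1). \tag{2}$$

An orthonormal eigenbasis of $A_1$ makes its $m(m-1)$ off-diagonal blocks zero, so the bound is attained. Thus

$$C_{\rm sh}(\mathcal A)=km^2-m(m-1)=(k-1)m^2+m.$$

Each $A_a$ alone satisfies the hypothesis with $k=1$, where this formula gives $m$. Summing over $a$ gives $C_{\rm sep}(\mathcal A)=km$. □

### A.4 NONSYMMETRIC FAMILIES

**Corollary 1 (General real updates).** *Let $r$ be even, and let $A_1,\dots,A_k\in\mathbb R^{d\times d}$ have jointly algebraically independent entries. Then*

$$C_{\rm sep}=k\,\frac{m(m+1)}2,\qquad C_{\rm sh}=(k-1)m^2+\frac{m(m+1)}2.$$

*Proof.* Repeat A.3 with all $kd^2$ entries in place of the upper entries. The saving in (2) becomes $zr^2$, so $z\le m(m-1)/2$.

Every real matrix of size at least two has an invariant plane. Indeed, a nonreal eigenvalue supplies one, and otherwise the matrix is triangularizable over $\mathbb R$. Compressing to the orthogonal complement and repeating makes $A_1$ block upper triangular, with $2\times2$ blocks, in an orthonormal basis. Since $r$ is even, its $m(m-1)/2$ lower blocks of size $r$ vanish, which attains the bound. The separate cost is again the case $k=1$. □

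## B PROOF OF THE FINITE-BUDGET BOUND

Theorem 1 does not depend on this appendix. Put $h=d(d-1)/2$.

### B.1 TWO ESTIMATES

Both estimates are standard. The first follows Szarek (1998) and also appears as Lemma 8 of the source paper.

**Lemma 3 (Net of bases).** *For $0<\varepsilon\le1$, the group $O(d)$ has an $\varepsilon$-net in operator norm with at most $2(8/\varepsilon)^h$ elements.*

*Proof.* By the normal form of a rotation, every element of $SO(d)$ equals $e^X$ for a skew-symmetric $X$ with $\|X\|_{\rm op}\le\pi$. A maximal $\varepsilon$-separated subset of this $h$-dimensional ball is an $\varepsilon$-net of it. Comparing volumes bounds its size by $(1+2\pi/\varepsilon)^h\le(8/\varepsilon)^h$.

For skew-symmetric $X,Y$, telescoping a product of orthogonal matrices gives

$$\|e^X-e^Y\|_{\rm op}\le j\,\|e^{X/j}-e^{Y/j}\|_{\rm op}\longrightarrow\|X-Y\|_{\rm op}\qquad(j\to\infty).$$

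So the exponentials of the net points form an $\varepsilon$-net of $SO(d)$. Multiplying them by one reflection covers the rest of $O(d)$. □

**Lemma 4 (Small coordinates).** *Let $g$ be standard Gaussian in $\mathbb R^N$, and let $g_Z$ be its restriction to a fixed set $Z$ of $n$ coordinates. For $t>0$,*

$$\Pr\big[\|g_Z\|\le t\|g\|\big]\le2^{N/2}t^n.$$

*Proof.* Let $S$ multiply the coordinates in $Z$ by $1/t$ and fix the others. If $\|x_Z\|\le t\|x\|$, then $\|Sx\|^2\le2\|x\|^2$. The probability is therefore at most

$$(2\pi)^{-N/2}\int_{\mathbb R^N}e^{-\|Sx\|^2/4}\,dx=2^{N/2}t^n.\qquad\square$$

### B.2 THE TWO REGIMES

*Full proof of Theorem 2.* Suppose $\delta>0$. Set $\varepsilon=72^{-2/\delta}$ and $n=\lceil(1-\rho)kd^2/2\rceil$. Use the upper entries as orthonormal coordinates on families, scaling the off-diagonal ones by $\sqrt2$.

If $\mathcal E_B(\mathcal A)<\varepsilon^2$, then $\|\mathcal A^Q-\widetilde{\mathcal A}\|<\varepsilon\|\mathcal A\|$ for some $Q$ and some $\widetilde{\mathcal A}$ with at least $(1-\rho)km^2$ zero blocks. As in A.3, $\widetilde{\mathcal A}$ vanishes on a set $Z$ of $n$ coordinates. Choose $R$ in the net of Lemma 3 with $\|R-Q\|_{\rm op}\le\varepsilon$. Replacing the two factors $Q$ by $R$ one at a time gives $\|\mathcal A^R-\mathcal A^Q\|\le2\varepsilon\|\mathcal A\|$. Hence

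$$\|(\mathcal A^R)_Z\|\le3\varepsilon\|\mathcal A^R\|.$$

For each fixed $R$, conjugation is a linear isometry, so $\mathcal A^R$ is standard Gaussian. Apply Lemma 4 and sum over the net and the at most $2^N$ sets $Z$:

$$\Pr[\mathcal E_B(\mathcal A)<\varepsilon^2]\le2(8/\varepsilon)^h\cdot2^N\cdot2^{N/2}(3\varepsilon)^n\le24^N\varepsilon^{\,n-h}.$$

The last step uses $n\le N$ and $h+1\le N/2$, the latter because $k\ge2$. Moreover,

$$n-h\ge\frac{((1-\rho)k-1)d^2}{2}=\frac{\delta kd^2}{2}\ge\frac{\delta N}{2}.$$

The probability is thus at most $(24/72)^N=3^{-N}\le e^{-m^2}$.

Suppose instead that $\delta<0$ and $m\ge1/(k|\delta|)$. Then $\rho km^2\ge(k-1)m^2+m$, and the right side is an integer, so $B\ge(k-1)m^2+m$. An eigenbasis of $A_1$ represents the family exactly within this budget. □
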